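# Opinion consensus over issue sequences with stubborn agents: A maximum-principle proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stubborn agents who disagree on one issue may come to agree over a sequence of issues. Tian and Wang characterized when this happens in the Friedkin–Johnsen (F-J) model, assuming that no agent is fully stubborn and that every independent strongly connected component contains a stubborn agent: consensus is achieved if and only if one partially stubborn agent has directed paths to all the others. This paper gives a short, self-contained proof of their theorem. Firstly, we show that an extreme opinion can be traced back to each stubborn agent who influences its holder. Secondly, we apply this fact at a limit point of the opinion sequence. No spectral estimate, matrix series or convergence theorem for stochastic matrices is needed. Finally, the same argument proves their sufficient condition for consensus with bounded confidence, under a weaker requirement on the number of initial common neighbors.

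**Key words:** Opinion dynamics, issue sequences, stubborn agents, maximum principle, confidence bound

## 1 Introduction

A basic task in opinion dynamics is to decide from the influence network whether a group will agree. In DeGroot (1974), agents repeatedly average their neighbors' opinions. In Friedkin and Johnsen (1999), they also remain attached to their initial opinions, so disagreement usually persists. Tian and Wang (2018) let the F-J model run over a sequence of interdependent issues. Their main result (Theorem 2 of that paper) is a necessary and sufficient graph condition for consensus over the sequence. Wang et al. (2023) study a version in which the network and the stubbornness vary with the issue, and Wang et al. (2026) let the stubbornness depend on a vote.

The existing proofs known to us analyze the matrix $\Psi=(I-\Xi W)^{-1}(I-\Xi)$, which carries opinions from one issue to the next. Here $W$ describes influence and $\Xi$ susceptibility. They take four steps:

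1. show that $\Xi W$ has spectral radius less than one;
2. expand $\Psi$ in a Neumann series and show that it is stochastic;
3. find positive entries of $\Psi$ from paths in the network;
4. apply a convergence theorem for stochastic matrices.

For the last step, Tian and Wang use a block decomposition and results of Ren and Beard (2005). Wang et al. (2026), working on strongly connected networks, use the Dobrushin ergodicity coefficient. Applying that coefficient to one positive column of $\Psi$ is the shortest existing route we know to the full theorem, and it still takes all four steps.

In contrast, we work with the equation that links two successive issues and never solve it. Firstly, one identity gives a maximum principle, which also shows that the model is well defined. Secondly, we apply this principle at a limit point of the trajectory. There the largest and the smallest opinion both equal the opinion of a single agent, which proves consensus. These two observations replace the four steps. Finally, we use them to prove the bounded-confidence theorem of Tian and Wang (their Theorem 3) under a weaker assumption. Their single-issue convergence criterion (their Theorem 1) is neither used nor reproved.

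Both tools are classical. The maximum principle, and its use for unique solvability, follow the treatment of harmonic functions on graphs in Doyle and Snell (1984). Limit-point arguments of LaSalle type are used for averaging dynamics by Moreau (2005) and Lorenz and Lorenz (2010). Our contribution is to apply them directly to the implicit update. None of the cited results is assumed in the proofs.

Section 2 fixes the terminology and the model. Section 3 proves the maximum principle, and Section 4 the main theorem. Section 5 treats bounded confidence. Section 6 gives two examples, and Section 7 concludes.

**Notation:** $\mathbf 1$ is the all-one vector, $e_j$ the $j$th unit vector, and $I$ the identity matrix. For a vector $x$, $\max x$ and $\min x$ are its largest and smallest entries. A matrix is stochastic if it is nonnegative with unit row sums.

## 2 Preliminaries

### 2.1 Graph terminology

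For a nonnegative $n\times n$ matrix $P=[p_{ij}]$, the digraph $\mathcal G(P)$ on $V=\{1,\dots,n\}$ has an edge from $j$ to $i$ when $p_{ij}>0$. We then call $j$ a *parent* of $i$. We say that $j$ *reaches* $i$ if $j=i$ or there is a directed path from $j$ to $i$.

A nonempty set is *closed* if it contains all parents of its members. An *independent strongly connected component* (ISCC) is a strongly connected component that is closed. The set $A_i$ of vertices reaching $i$ is closed. It contains an ISCC, since any minimal closed subset of it is one.

### 2.2 The F-J model over issue sequences

Let $W=[w_{ij}]$ be stochastic, and let $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_n)$ with $\xi_i\in[0,1]$. Agent $i$ is *stubborn* if $\xi_i<1$. The sets of *fully* and *partially* stubborn agents are $V_f=\{i:\xi_i=0\}$ and $V_p=\{i:0<\xi_i<1\}$.

Write $x(s)$ for the initial opinions on issue $s=0,1,2,\dots$. During this issue, with time $k$ counted from its start, opinions follow the F-J model

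$$x(s,k+1)=\Xi Wx(s,k)+(I-\Xi)x(s),\qquad x(s,0)=x(s). \tag{1}$$

In Tian and Wang (2018), the initial opinions on successive issues are linked by

$$x(s+1)=(I-\Xi)x(s)+\Xi Wx(s+1). \tag{2}$$

**Definition 1.** System (1), (2) *achieves consensus* if for every $x(0)$ there is $\chi\in\mathbb R$ such that $x(s)\to\chi\mathbf 1$.

**Assumption 1.** Every ISCC of $\mathcal G(W)$ contains a stubborn agent.

This is Assumption 2 of Tian and Wang. From now on, "parent", "reach" and "closed" refer to $\mathcal G(\Xi W)$. This graph is $\mathcal G(W)$ without the edges entering $V_f$, so the two have the same edges when $V_f=\varnothing$. Assumption 1 implies that

$$\text{every agent is reached by a stubborn agent.} \tag{3}$$

Indeed, take a shortest path in $\mathcal G(W)$ from the set of stubborn agents to a given agent. None of its edges enters a stubborn agent, so it lies in $\mathcal G(\Xi W)$.

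## 3 A maximum principle for the F-J model

Each step of (2) has the form

$$y=(I-\Xi)x+\Xi Wy. \tag{4}$$

**Lemma 1.** *Let $x,y$ satisfy (4), let $C$ be closed, and let $M$ be the largest, or the smallest, of all the numbers $x_j,y_j$ with $j\in C$. If $i\in C$ and $y_i=M$, then $x_r=M$ for every stubborn agent $r$ that reaches $i$.*

**Proof.** Row $i$ of (4) says that

$$M-y_i=(1-\xi_i)(M-x_i)+\sum_{j\in C}\xi_iw_{ij}(M-y_j). \tag{5}$$

The left side is zero, and the terms on the right are all nonnegative or all nonpositive. Hence each term vanishes, and $y_j=M$ for every parent $j$ of $i$. Repeating this backwards along a path from $r$ to $i$ gives $y_r=M$. The first term on the right of (5), written for $r$, then vanishes too. Since $\xi_r<1$, we get $x_r=M$. ∎

**Lemma 2.** *Under Assumption 1, equation (4) has exactly one solution $y$ for each $x$, and for every closed set $C$,*

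$$\min_{j\in C}x_j\le y_i\le\max_{j\in C}x_j,\qquad i\in C. \tag{6}$$

**Proof.** By (3), if an extreme value $M$ in Lemma 1 is attained by $y$ on $C$, it is also attained by $x$ on $C$. Thus every solution satisfies (6). With $C=V$, we see that $x=0$ forces $y=0$. So the square matrix $I-\Xi W$ is nonsingular. ∎

## 4 Consensus of the F-J model over issue sequences

By Lemma 2, system (2) is well defined under Assumption 1. We can now prove the main theorem.

**Theorem 1** (Tian and Wang, 2018, Theorem 2). *Let $V_f=\varnothing$ and let Assumption 1 hold. Then system (1), (2) achieves consensus if and only if some $r\in V_p$ has a directed path in $\mathcal G(W)$ to every other agent of $V_p$.*

**Proof.** *Sufficiency.* Agent $r$ reaches every stubborn agent and hence, by (3), every agent. By (6), the intervals $[\min x(s),\max x(s)]$ are nested, so they shrink to an interval $[m,M]$. Let $(\bar x,\bar y)$ be a limit point of the bounded sequence $(x(s),x(s+1))$. This pair satisfies (4), and both vectors have maximum $M$ and minimum $m$. Apply Lemma 1, with $C=V$, at a largest and at a smallest entry of $\bar y$. It gives

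$$M=\bar x_r=m.$$

Therefore $x(s)\to M\mathbf 1$.

*Necessity.* Choose an ISCC $C$ and a stubborn agent $r\in C$; then $r\in V_p$. Suppose that $r$ does not reach some agent $i$. Since $r$ reaches all of $C$, the closed sets $C$ and $A_i$ are disjoint. Let $x(0)$ be $1$ on $C$ and $0$ elsewhere. By (6), every $x(s)$ is $1$ on $C$ and $0$ on $A_i$, so consensus fails. ∎

This completes the proof of the main theorem. The same ideas give a convergence rate and the accompanying result on clusters.

**Remark 1.** In the sufficiency part, choose a path from $r$ to each agent $i$. Let $q_i$ be the product of the entries of $\Xi W$ along it, with $q_r=1$, and put $\delta=(1-\xi_r)\min_iq_i>0$. Take $x=x(s)$, $y=x(s+1)$ and $M=\max x$. Identity (5) holds for every agent, and its terms are nonnegative by (6). Keeping one term at each vertex of the path gives $\max x-y_i\ge\delta(\max x-x_r)$. Likewise $y_j-\min x\ge\delta(x_r-\min x)$ for every $j$. Adding these shows that the range of opinions is multiplied by at most $1-\delta$ at each issue. This recovers the usual positive-column estimate.

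**Corollary 1.** *Let $V_f=\varnothing$ and let Assumption 1 hold. Then $x(s)$ converges for every $x(0)$. Clusters form, in the sense that the limit has unequal entries for some $x(0)$, if and only if $\mathcal G(W)$ has more than one ISCC.*

**Proof.** The restriction of (2) to an ISCC is a system of the same form, and it converges by Theorem 1. As in Wang et al. (2026), we handle the other agents with upper limits. Put $u_i=\limsup_s x_i(s)-\liminf_s x_i(s)$, which is finite by (6). Equation (2) and $\xi_i>0$ give $u_i\le\sum_jw_{ij}u_j$. So if an agent attains $\max u$, its parents do too. Hence $\max u$ is attained in an ISCC, and $u=0$.

If there is only one ISCC, a stubborn agent in it reaches everyone. If there are two, each contains a stubborn agent, and no agent reaches both. Theorem 1 now gives the second claim. ∎

## 5 Consensus of the F-J model over issue sequences with bounded confidence

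In this section fully stubborn agents are allowed. Under Assumption 1, write the solution of (4) as $y=\Psi x$, where $\Psi=[\psi_{ij}]=(I-\Xi W)^{-1}(I-\Xi)$. The hypotheses of Tian and Wang refer to this matrix, so we first record its basic properties.

**Property 1.** *Under Assumption 1:*

*(i) the iteration (1) converges to $\Psi x(s)$ as $k\to\infty$;*

*(ii) $\Psi$ is stochastic, and its $j$th row is $e_j^T$ for $j\in V_f$;*

*(iii) $\psi_{ir}>0$ whenever a stubborn agent $r$ reaches $i$.*

**Proof.** (i) The entries of $x(s,k)$ stay in $[\min x(s),\max x(s)]$. The numbers $u_i=\limsup_kx_i(s,k)-\liminf_kx_i(s,k)$ satisfy $u_i\le\xi_i\sum_jw_{ij}u_j$. If $u_i=\max u>0$, then $\xi_i=1$ and all parents of $i$ attain $\max u$. So no stubborn agent reaches $i$, contrary to (3). Thus the limit exists, and it solves (4) with $x=x(s)$.

(ii) Apply (6) to $x=e_j$ and to $x=\mathbf 1$. For $j\in V_f$, row $j$ of (4) reads $y_j=x_j$.

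(iii) Take $x=e_r$ and $y=\Psi e_r\ge0$. If $y_i=0$, Lemma 1 would give $x_r=0$. ∎

Fix $d>0$ and $h>0$ with $(n-1)h<1$. Let $y(s)=\Psi x(s)$ be the final opinions on issue $s$, and let $\mathcal N_i(s)=\{j:|y_i(s)-y_j(s)|<d\}$. The bounded-confidence model replaces (2) by

$$x_i(s+1)=y_i(s)+h\sum_{j\in\mathcal N_i(s)}\bigl(y_j(s)-y_i(s)\bigr). \tag{7}$$

Thus $x(s+1)=H(s)y(s)$, where $H(s)$ is stochastic and its $i$th row is positive exactly on $\mathcal N_i(s)$. Write $i\sim j$ if $j\in\mathcal N_i(0)$. This relation is reflexive and symmetric. Call $i$ *isolated* if $\mathcal N_i(0)=\{i\}$.

**Assumption 2.** For every ordered pair $(i,j)$ of distinct agents with $i\sim j$:

(i) if $j\notin V_f$ and $\psi_{jl}>0$, then $l\sim i$; if in addition $i\notin V_f$, then also $l\sim j$;

(ii) $|\mathcal N_i(0)\cap\mathcal N_j(0)|>n/2$.

Assumption 3 of Tian and Wang implies Assumption 2. It contains (i), and it requires more than $n/2+1/(4h)$ common neighbors in (ii) unless both agents are fully stubborn. The next proof uses their common-neighbor estimate. Averaging over pairs of agents makes the term $1/(4h)$ unnecessary.

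**Lemma 3.** *Under Assumptions 1 and 2, $\mathcal N_i(0)\subseteq\mathcal N_i(s)$ for all $i$ and $s$.*

**Proof.** We first show that

$$i\ne j,\quad i\sim j,\quad\psi_{ik}\psi_{jl}>0\quad\Longrightarrow\quad k\sim l. \tag{8}$$

The first clause of Assumption 2(i) also holds for $j\in V_f$, since then $l=j$. So $l\sim i$. If $l\ne i$, the same clause for the pair $(l,i)$ gives $k\sim l$. If $l=i$, then $j\notin V_f$. In that case either $i\in V_f$ and $k=i$, or the second clause for the pair $(j,i)$ gives $k\sim i$. This proves (8).

Now suppose the lemma holds at $s$, and abbreviate $y=y(s)$ and $x=x(s+1)$. For distinct $k\sim l$, put $B=\mathcal N_k(s)\cap\mathcal N_l(s)$ and $c=|B|>n/2$. By (7),

$$x_k-x_l=(1-hc)(y_k-y_l)+h\sum_{t\in\mathcal N_k(s)\setminus B}(y_t-y_k)-h\sum_{t\in\mathcal N_l(s)\setminus B}(y_t-y_l).$$

The two sums have at most $n-c$ terms in total, so

$$|x_k-x_l|\le\bigl(|1-hc|+h(n-c)\bigr)d.$$

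If $c<n$, the coefficient of $d$ is $1+h(n-2c)<1$. If $c=n$, it is $|1-hn|<1$, because $0<hn<n/(n-1)\le2$. Hence $|x_k-x_l|<d$ whenever $k\sim l$. For distinct $i\sim j$, Property 1(ii) and (8) now give

$$|y_i(s+1)-y_j(s+1)|=\Bigl|\sum_{k,l}\psi_{ik}\psi_{jl}(x_k-x_l)\Bigr|<d.$$

This completes the induction. ∎

**Theorem 2.** *Let Assumption 1 hold, and let $x(0)$ satisfy Assumption 2. If every agent is reached by a stubborn agent that is not isolated, then the solution of (1), (7) satisfies $x(s)\to\chi\mathbf 1$ and $y(s)\to\chi\mathbf 1$ for some $\chi\in\mathbb R$.*

**Proof.** Along the sequence $x(0),y(0),x(1),y(1),\dots$, the maxima decrease to some $M$ and the minima increase to some $m$. There are finitely many possible matrices $H(s)$. So along a subsequence, $H(s)$ equals a fixed $H$ and $(y(s),x(s+1),y(s+1))$ converges to some $(\bar z,\bar x,\bar y)$. Then $\bar x=H\bar z$, the pair $(\bar x,\bar y)$ satisfies (4), and all three vectors have maximum $M$ and minimum $m$.

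By Lemma 1, $\bar x_r=M$ for some agent $r$ that is not isolated. By Lemma 3, $\bar x_r$ is an average of the entries of $\bar z$ with positive weights on $\mathcal N_r(0)$. Hence $\bar z$ equals $M$ on $\mathcal N_r(0)$, which contains more than half of the agents by Assumption 2(ii). In the same way, $\bar z$ equals $m$ at more than half of the agents. Therefore $M=m$. ∎

**Corollary 2** (cf. Tian and Wang, 2018, Theorem 3). *Under Assumptions 1 and 2, the conclusion of Theorem 2 holds if:*

*(i) some $r\in V_p$ has paths in $\mathcal G(W)$ that avoid $V_f$ to all other agents of $V_p$;*

*(ii) the graph of the relation $\sim$ on $V_f$ is connected;*

*(iii) $p\sim f$ for some $p\in V_p$ and $f\in V_f$.*

**Proof.** By (ii) and (iii), no agent of $V_f$ is isolated. By (i) and Property 1(iii), $\psi_{pr}>0$. Assumption 2(i) for the pair $(f,p)$ then gives $r\sim f$, so $r$ is not isolated. By (3) and (i), every agent is reached from $V_f\cup\{r\}$, and Theorem 2 applies. ∎

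## 6 Examples

**Example 1** (Consensus over issue sequences). Let $n=3$, $w_{13}=w_{21}=w_{32}=1$ and $\xi=(1/2,1/2,1)$. Equation (4) gives $y_1=(2x_1+x_2)/3$ and $y_2=y_3=(x_1+2x_2)/3$. Each issue preserves $x_1+x_2$ and divides $x_1-x_2$ by three. All opinions therefore tend to $(x_1(0)+x_2(0))/2$. This agrees with Theorem 1, which applies even though the network is periodic.

**Example 2** (Consensus with bounded confidence). Let $n=3$, $w_{11}=w_{22}=1$, $w_{31}=w_{32}=1/2$ and $\xi=(0,0,1/2)$. Take $x(0)=(-1,1,0)^T$, $d=3$ and $h=0.1$. All agents are neighbors, so Corollary 2 applies, and indeed $x(s)=0.7^s x(0)$. The assumption of Tian and Wang fails here, because it requires more than four common neighbors among three agents.

## 7 Conclusions

The consensus criterion of Tian and Wang follows, under its original hypotheses, from identity (5) and one convergent subsequence. At a limit point, a stubborn agent who reaches everyone holds both the largest and the smallest opinion. With bounded confidence, under the hypotheses of Theorem 2, each extreme opinion is instead held by a majority, so the two again coincide. That condition is only sufficient, and we have not characterized all initial opinions that lead to consensus in the bounded-confidence model.
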